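# Fair Capital Allocation for Optimized Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bielecki, Cialenco, Pitera and Schmidt defined fair estimators of capital allocation for a portfolio that is fixed in advance. We ask what is fair when the portfolio has been optimized on the same i.i.d. sample that is used to allocate its expected shortfall. In the models considered here, the capital hidden by optimization has to be charged per degree of freedom. For minimum-variance portfolios under linear equality constraints we construct an estimator that is exactly fair in finite samples. It covers normal P&Ls and a class of normal variance mixtures with known mixing law. For these portfolios, under normality, we prove that no cash-additive estimator that applies bounded weights to the historical scenarios according to the portfolio's P&L is fair. We then treat mean-variance portfolios with arbitrary convex constraints or penalties, for normal P&Ls, $n$ observations and at most $\gamma n$ instruments, $\gamma<1$. Adding an explicit fee to the plug-in estimator makes the unfairness, summed over all constituents, of order $1/n$ relative to portfolio volatility. This holds uniformly as long as the condition number of the correlation matrix and the ratio of risk tolerance to volatility stay bounded.

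**Keywords:** capital allocation, fairness, expected shortfall, Euler principle, portfolio optimization, estimation risk, degrees of freedom.

## 1. Introduction

Risk capital is commonly divided among the constituents of a portfolio by the Euler principle [Tas07]. In practice the allocation must be estimated, and the estimation error is itself a source of risk. Building on the unbiased risk estimators of [PS18], the paper [BCPS20] calls an allocation estimator *fair* if every secured constituent has mean zero in the worst-case scenario of the secured portfolio. It proves that the sample covariance principle, with a suitable multiplier, is exactly fair under normality. It also proves that the plug-in and historical estimators are asymptotically fair. For subsequent work on forecasting and backtesting allocations see [KCL24].

The positions in [BCPS20] do not depend on the sample. Often, however, hedge ratios and portfolio weights are fitted to the same data that feed the risk model. The aggregated risk is then underestimated, and corrections are known [KS08, She09, ElK10, RMP12]. For example, [She09] multiplies the in-sample volatility of an optimized portfolio of $d$ assets by $(1-d/n)^{-1}$. These corrections determine how much capital is missing. Our question is *which constituents should supply it*. We are not aware of earlier work on this question.

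The obvious proposal is to scale up all risk contributions by a common factor. We show that this is unfair. For normal P&Ls and minimum-variance portfolios under linear equality constraints, Theorem 3.5 rules out a class of estimators that contains the Gaussian and historical estimators $\hat B,\hat C,\hat D$ of [BCPS20], with any multiplier on their centered parts. Theorem 3.2 gives an exactly fair estimator for these portfolios, also for Student $t$ P&Ls with known tail index greater than two. It distributes one part of the capital by the covariance principle and the rest according to the freedom that each instrument gives to the optimizer.

Theorem 4.2 treats mean-variance portfolios with risk tolerance $\tau$ and arbitrary convex constraints or penalties, for normal P&Ls and $d\le\gamma n$, $\gamma<1$. Here the estimator is

$$\text{plug-in allocation to } i\;+\;(k_\alpha\hat\sigma+\tau)\,\frac{\mathrm{df}_i}{n-\mathrm{df}} .$$

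In this formula $k_\alpha$ is the expected shortfall of a standard normal variable, $\hat\sigma$ is the in-sample volatility, and $\mathrm{df}_i$ is the share of instrument $i$ in the degrees of freedom $\mathrm{df}$. The total unfairness is of order $1/n$, up to explicit factors involving the correlation matrix and $\tau$. This is the order that the plug-in estimator has when nothing is optimized.

The closest work in method concerns penalized regression. Using Stein's formula [Ste81] and its second order version [BZ21], Bellec [Bel20] estimates the total out-of-sample error from the degrees of freedom, with relative error $n^{-1/2}$. Bellec and Shen [BS21, Theorem 5.1] prove a related scalar trace identity at the same rate. We follow their approach of differentiating the optimizer and integrating by parts. For allocation we need identities that hold against an arbitrary non-symmetric matrix, with bias $O(1/n)$, and we need to control the dependence of the worst-case scenario on the sample. Coefficient-wise degrees of freedom are familiar from smoothing [Woo17].

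## 2. The fair allocation principle for optimized portfolios

Let $X=(X_1,\dots,X_d)$, $d\ge2$, be the P&Ls per unit of $d$ instruments, with law depending on an unknown parameter $\theta$. The sample $\mathbf X^n=(X^1,\dots,X^n)$ consists of independent copies of $X$ and is independent of $X$. We put

$$\hat\mu=\frac1n\sum_jX^j,\qquad \hat\Sigma=\frac1n\sum_j(X^j-\hat\mu)(X^j-\hat\mu)^\top .$$

The positions $\hat w\in\mathbb R^d$ are a function of the sample. The $i$th constituent is $\hat w_iX_i$, and $\hat\sigma^2=\hat w^\top\hat\Sigma\hat w$.

Fix $\alpha\in(0,1)$. For an integrable $Y$ with $\alpha$-quantile $q$, the worst-case density of expected shortfall is

$$Z_Y=\alpha^{-1}\big(\mathbf 1_{\{Y<q\}}+c\,\mathbf 1_{\{Y=q\}}\big),$$

where $c\in[0,1]$ is such that $\mathbb EZ_Y=1$. We have

$$-\mathrm{ES}_\alpha(Y)=\mathbb E[Z_YY]=\min\{\mathbb E[ZY]:\ 0\le Z\le1/\alpha,\ \mathbb EZ=1\}.\tag{2.1}$$

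**Definition 2.1.** Let $\hat A=\hat A(\mathbf X^n)\in\mathbb R^d$ be an allocation estimator and let $Y=\hat w^\top X+\sum_i\hat A_i$. The *unfairness* of $\hat A$ to constituent $i$ is

$$\mathcal U_i(\hat A)=\mathbb E\big[Z_Y(\hat w_iX_i+\hat A_i)\big].$$

The estimator is *fair* if $\mathcal U_i(\hat A)=0$ for all $i$ and all $\theta$.

For constant $\hat w$ this is [BCPS20, Definition 3.1]. A negative value means that the constituent is undercharged.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $k_\alpha=\phi(\Phi^{-1}(\alpha))/\alpha$. If $X\sim\mathcal N(\mu,\Sigma)$, the true allocation for a fixed portfolio $w$ and the plug-in estimator are

$$a_i(w)=-w_i\mu_i+k_\alpha\frac{w_i(\Sigma w)_i}{\sqrt{w^\top\Sigma w}},\qquad \hat C_i=-\hat w_i\hat\mu_i+k_\alpha\frac{\hat w_i(\hat\Sigma\hat w)_i}{\hat\sigma}.$$

Such ratios are set to zero for the zero portfolio. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_r$ for the Euclidean, operator and $L^r$ norms.

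## 3. Fair allocation estimators for minimum-variance portfolios

Let $\mathcal W\subset\mathbb R^d$ be an affine subspace that does not contain $0$. Let $L$ be the parallel linear subspace, of dimension $p\ge1$. Throughout this section

$$\hat w=\operatorname*{argmin}_{u\in\mathcal W}u^\top\hat\Sigma u,\qquad n\ge p+3,\qquad X=\mu+R\,\Sigma^{1/2}N .\tag{3.1}$$

Here $N$ is a standard normal vector. The variable $R>0$ is independent of $N$ and has a known law with $\mathbb E[R^2+1/R]<\infty$. The parameter $\theta=(\mu,\Sigma)$ is arbitrary, with $\Sigma$ positive definite. The model includes the normal law and Student $t$ laws with more than two degrees of freedom. The number $d$ may exceed $n$.

Let $w$ minimize $u^\top\Sigma u$ over $\mathcal W$, and put $\sigma^2=w^\top\Sigma w$. For a matrix $K$ whose columns form a basis of $L$, define

$$Q=\frac{ww^\top\Sigma}{\sigma^2},\qquad P=K(K^\top\Sigma K)^{-1}K^\top\Sigma .$$

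These are the $\Sigma$-orthogonal projections onto $\mathbb Rw$ and $L$, and $PQ=QP=0$. Define $\hat Q$ and $\hat P$ in the same way from $\hat w,\hat\sigma,\hat\Sigma$. They exist almost surely, because $n-1\ge p+1$.

The entries $\hat Q_{ii}$ are the shares given by the covariance principle, and they sum to $1$. The entries $\hat P_{ii}$ sum to $p$, the number of fitted parameters.

### 3.1. An exactly fair estimator

We first choose convenient coordinates. Take a matrix $T$ with $T^\top\Sigma T=I$, whose first column is $w/\sigma$ and whose next $p$ columns span $L$. Replace $X$ by $T^\top(X-\mu)$, do the same with every $X^j$, and replace every portfolio $u$ by $T^{-1}u$. Centered portfolio P&Ls do not change. The matrices $P$, $Q$ and

$$\hat\sigma\hat P,\qquad\hat\sigma\hat Q,\qquad\hat w(X-\hat\mu)^\top,\qquad\hat w(X^j-\hat\mu)^\top\tag{3.2}$$

are all conjugated by $T$. Linear identities among them can therefore be checked in these *canonical coordinates*.

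In these coordinates $X$ has the law of $RN$. With blocks of sizes $1$, $p$ and $d-p-1$,

$$Q=\operatorname{diag}(1,0,0),\qquad P=\operatorname{diag}(0,I_p,0),\qquad\hat w=\sigma(1,-\hat\beta,0).$$

Here $\hat\beta$ is the vector of least squares slopes, with intercept, of the first coordinate on the next $p$. This regression form of the minimum-variance portfolio is classical [KM06].

Call a random variable *invariant* if, in canonical coordinates, it is unchanged when $X$ and all $X^j$ are multiplied by the same orthogonal matrix $O=\operatorname{diag}(1,O_1,O_2)$.

**Lemma 3.1.** *Each matrix $M$ in (3.2) is integrable. For every bounded invariant $Z$,*

$$\mathbb E[ZM]=cQ+c'P,\quad\text{where}\quad pc'=\mathbb E[Z\operatorname{tr}(PM)],\quad c+pc'=\mathbb E[Z\operatorname{tr}M].$$

*Proof.* We use canonical coordinates. Let $\lambda$ be the smallest eigenvalue of the middle block of $\hat\Sigma$, and let $\Xi=|X|^2+\sum_j|X^j|^2$, so that $\lambda\le\|\hat\Sigma\|\le\Xi$. Since $\hat P$ contracts the seminorm defined by $\hat\Sigma$, we have $\|\hat P\|\le(\Xi/\lambda)^{1/2}$. Moreover,

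$$\hat w=(I-\hat P)w,\qquad\hat\sigma\le\sigma\,\Xi^{1/2},\qquad\hat\sigma\|\hat Q\|\le|\hat w|\,\Xi^{1/2}.$$

Hence $\|M\|\le4\sigma\,\Xi\lambda^{-1/2}$.

Let $R_0,\dots,R_n$ be the mixing variables of $X,X^1,\dots,X^n$. For real $u_1,\dots,u_n$,

$$\min_a\sum_j(R_ju_j-a)^2\ge\min_jR_j^2\cdot\min_a\sum_j(u_j-a/R_j)^2 .$$

Thus $n\lambda\ge\min_jR_j^2\cdot\lambda_{\min}(W)$, where, given the $R_j$, the matrix $W$ is standard Wishart of size $p$ with $n-1$ degrees of freedom. We have $\mathbb E\operatorname{tr}W^{-1}=p/(n-p-2)<\infty$. The conditional Cauchy–Schwarz inequality now bounds $\mathbb E\|M\|$ by a multiple of $\sum_{j,l}\mathbb E[R_j^2/R_l]$, which is finite.

Multiplication by $O$ preserves $\mathcal W$ and the law of the data, and it changes $M$ into $OMO^\top$. So $\mathbb E[ZM]$ commutes with every such $O$. It is therefore block diagonal, with scalar blocks. The last block vanishes, because the range of $M$ lies in $\mathbb Rw+L$. Taking traces gives $c$ and $c'$. ∎

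Put

$$V=\hat w^\top(X-\hat\mu),\qquad V'=(\hat w-w)^\top(X-\hat\mu).$$

In canonical coordinates $(V,V',\hat\sigma)/\sigma$ is a fixed function of the first $p+1$ components of the data. Its law therefore depends only on $n$, $p$ and the law of $R$.

The function $b\mapsto\mathrm{ES}_\alpha(V+b\hat\sigma)$ is continuous. It is positive at $0$, since $V$ is symmetric and non-degenerate. By subadditivity and $\mathrm{ES}_\alpha(\hat\sigma)<0$, it decreases strictly to $-\infty$. We can thus define $b>0$ and $\pi$ by

$$\mathrm{ES}_\alpha(V+b\hat\sigma)=0,\qquad\pi=\frac{\mathbb E[ZV']}{\mathbb E[ZV]},\qquad Z=Z_{V+b\hat\sigma}.\tag{3.3}$$

The denominator equals $-b\,\mathbb E[Z\hat\sigma]<0$. Neither $b$ nor $\pi$ depends on $\theta$. The calibration of $b$ follows [PS18]. The new constant $\pi$ is the share of the tail loss that is due to the error $\hat w-w$.

**Theorem 3.2.** *In the model (3.1), the following estimator is fair:*

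$$\hat B^*_i=-\hat w_i\hat\mu_i+b\hat\sigma\Big((1-\pi)\,\hat Q_{ii}+\pi\,\frac{\hat P_{ii}}p\Big),\qquad i=1,\dots,d.$$

*Proof.* The secured portfolio is $V+b\hat\sigma$. Its worst-case density is the invariant variable $Z$ of (3.3). We apply Lemma 3.1 three times.

Since $P\hat P=\hat P$ and $\operatorname{tr}\hat P=p$, and since $\hat QP=0$ and $\operatorname{tr}\hat Q=1$,

$$\mathbb E[Z\hat\sigma\hat P]=\mathbb E[Z\hat\sigma]\,P,\qquad\mathbb E[Z\hat\sigma\hat Q]=\mathbb E[Z\hat\sigma]\,Q.\tag{3.4}$$

For $M=\hat w(X-\hat\mu)^\top$ we have $\operatorname{tr}M=V$. We also have $\operatorname{tr}(PM)=V'$, because $P\hat w=\hat w-w$. Hence

$$\mathbb E[ZM]=-b\,\mathbb E[Z\hat\sigma]\Big((1-\pi)Q+\frac\pi pP\Big).$$

Together with (3.4), this gives

$$\mathbb E\Big[Z\Big(M+b\hat\sigma\big((1-\pi)\hat Q+\tfrac\pi p\hat P\big)\Big)\Big]=0 .$$

In the original coordinates, the $i$th diagonal entry of the left side is $\mathcal U_i(\hat B^*)$. ∎

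Under normality the constants are determined by three independent scalar variables.

**Proposition 3.3.** *Suppose that $R\equiv1$. There are independent $N_0\sim\mathcal N(0,1)$, $\Gamma\sim\mathrm{Beta}(\frac p2,\frac{n-p}2)$ and $\chi\sim\chi^2_{n-p-1}$ such that*

$$V=\sigma N_0\sqrt{\frac{1+1/n}{1-\Gamma}},\qquad\hat\sigma=\sigma\sqrt{\chi/n},\qquad\pi=\frac{\mathbb E[ZV\Gamma]}{\mathbb E[ZV]}\in(0,1).$$

*If $n\to\infty$ and $p/n\to\gamma\in[0,1)$, then $b\to k_\alpha/(1-\gamma)$ and $\pi\to\gamma$.*

*Proof.* Let $\mathcal C$ be the $\sigma$-field generated by the centered sample, and put $\Gamma=|\hat\beta|^2/(1+|\hat\beta|^2)$. By normal regression theory, $n\hat\sigma^2/\sigma^2$ is $\chi^2_{n-p-1}$ and is independent of $\hat\beta$. Also, $|\hat\beta|^2$ is distributed as a ratio of independent $\chi^2_p$ and $\chi^2_{n-p}$ variables. The vector $X-\hat\mu\sim\mathcal N(0,(1+1/n)\Sigma)$ is independent of $\mathcal C$. This gives the formulas for $V$ and $\hat\sigma$.

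Given $\mathcal C$, the pair $(V,V')$ is centered normal, and $\mathbb E[V'\mid V,\mathcal C]=\Gamma V$. Consequently, whenever $Y-V$ is $\mathcal C$-measurable,

$$\mathbb E[Z_YV']=\mathbb E[Z_YV\Gamma],\qquad\mathbb E[Z_YV\mid\mathcal C]<0.\tag{3.5}$$

So $\pi$ is a weighted average of $\Gamma$.

In the limit, $\Gamma\to\gamma$ in $L^2$ and $\hat\sigma/\sigma\to\sqrt{1-\gamma}$ in $L^1$. Since $\mathbb E(1-\Gamma)^{-1}=(n-2)/(n-p-2)$ is bounded, $V/\sigma$ is bounded in $L^2$ and $V/\sigma-N_0/\sqrt{1-\gamma}\to0$ in $L^1$. Expected shortfall is Lipschitz on $L^1$, so the decreasing functions that define $b$ converge after division by $\sigma$. Their roots therefore tend to $k_\alpha/(1-\gamma)$. Finally,

$$|\pi-\gamma|\le\frac{\|V\|_2\,\|\Gamma-\gamma\|_2}{\alpha b\,\mathbb E[Z\hat\sigma]}\to0 .\qquad∎$$

### 3.2. Unfairness of scenario-weighted estimators under normality

The usual way to estimate Euler allocations is to weight the historical scenarios according to the portfolio's P&L, and then to apply these weights to each constituent.

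**Definition 3.4.** An estimator is *scenario-weighted* if

$$\hat A_i=-\hat w_i\sum_{j=1}^n\omega_jX^j_i,\qquad\omega=\omega(\hat w^\top X^1,\dots,\hat w^\top X^n).$$

Here $\omega:\mathbb R^n\to\mathbb R^n$ is bounded and measurable, $\sum_j\omega_j=1$, and $\omega$ is unchanged when the same constant is added to all of its arguments.

The last two conditions express cash additivity. The function $\omega$ may depend on $n$, $p$ and $\alpha$ in any way. The weights

$$\omega_j=\frac1n-c\,\frac{\hat w^\top(X^j-\hat\mu)}{n\hat\sigma}$$

give the covariance principle with multiplier $c$, and in particular the estimators $\hat B$ and $\hat C$ of [BCPS20]. Equal weights on the worst scenarios give their estimator $\hat D$.

**Theorem 3.5.** *In the model (3.1) with $R\equiv1$, no scenario-weighted estimator is fair. More precisely, for every such $\hat A$ and every $\theta$, there are $c_1\in\mathbb R$ and $c_2>0$ with*

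$$\mathcal U_i(\hat A)=c_1Q_{ii}-c_2P_{ii},\qquad i=1,\dots,d.\tag{3.6}$$

*Proof.* Let $r_j=\hat w^\top(X^j-\hat\mu)$. Then $\omega=\omega(r)$ and $Y=V-\omega^\top r$, and both are invariant. The numbers $\mathcal U_i(\hat A)$ form the diagonal of

$$\mathbb E\Big[Z_Y\,\hat w\Big(X-\hat\mu-\sum_j\omega_j(X^j-\hat\mu)\Big)^{\!\top}\Big].$$

Let $U$ be the $n\times p$ matrix of centered regressors in canonical coordinates. Lemma 3.1 gives (3.6) with

$$-pc_2=\mathbb E[Z_YV']+\sigma\,\mathbb E[Z_Y\,\omega^\top U\hat\beta].$$

The first term is strictly negative by (3.5). For the second term, note that $\mathbb E[Z_Y\mid\mathcal C]$ is a function of $r$ and $|\hat\beta|$. Given $U$, the residual vector $r$ is independent of $\hat\beta$, and $\hat\beta$ is symmetric. So the second term vanishes, and $c_2>0$.

It remains to find $\Sigma$ and $i$ with $Q_{ii}=0$ and $P_{ii}=1$. Choose a coordinate $i$ that is not constant on $\mathcal W$, and a point $w\in\mathcal W$ with $w_i=0$. The hyperplane $\{u_i=0\}$ and $L$ together span $\mathbb R^d$, and $w\notin L$. Hence the hyperplane contains a complement $L'$ of $L$ with $w\in L'$.

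Choose $\Sigma$ so that $L$ and $L'$ are $\Sigma$-orthogonal. Then $w$ is the minimum-variance portfolio, so $Q_{ii}=0$. The matrix $I-P$ maps into $\{u_i=0\}$, so $P_{ii}=1$. Thus $\mathcal U_i(\hat A)=-c_2<0$. ∎

## 4. Asymptotic fairness under convex constraints

In this section $X\sim\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive definite, and $d<n$. We consider

$$\hat w=\operatorname*{argmin}_u\Big\{\tfrac12u^\top\hat\Sigma u-\tau\,\hat\mu^\top u+g(u)\Big\}.\tag{4.1}$$

The risk tolerance $\tau\ge0$ and the closed proper convex function $g:\mathbb R^d\to(-\infty,\infty]$ are deterministic. The function $g$ can describe position limits, short-sale bans, transaction costs or shrinkage. We exclude the trivial case $\hat w=0$ a.s., and put

$$\bar s=\big(\mathbb E[\hat w^\top\Sigma\hat w]\big)^{1/2}>0 .$$

### 4.1. The degrees of freedom fee

For positive definite $A$, let $w(v,A)$ be the minimizer of $\frac12u^\top Au-v^\top u+g(u)$. Thus $\hat w=w(\tau\hat\mu,\hat\Sigma)$. Note that $w(v,A)=0$ exactly when $v\in\partial g(0)$, whatever $A$ is. The next lemma is the portfolio analogue of the derivative formulas in [BS21].

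**Lemma 4.1.** *We have*

$$|w(v',A')-w(v,A)|\le\|A'^{-1}\|\big(|v'-v|+\|A'-A\|\,|w(v,A)|\big).\tag{4.2}$$

*For every $v\notin\partial g(0)$ and almost every $A$, the map $w$ is differentiable at $(v,A)$, with*

$$\mathrm dw=H(\mathrm dv-\mathrm dA\,w),\qquad H=H^\top,\qquad0\preceq H\preceq A^{-1}.\tag{4.3}$$

*Proof.* The minimizer is characterized by $v-Aw\in\partial g(w)$. For $w=w(v,A)$ and $w'=w(v',A)$, monotonicity of $\partial g$ gives

$$(v'-v)^\top(w'-w)\ge(w'-w)^\top A(w'-w).\tag{4.4}$$

So $w(\cdot,A)$ is $\|A^{-1}\|$-Lipschitz. The characterization also gives

$$w(v,A)=w\big(v+(A'-A)w(v,A),\,A'\big),\tag{4.5}$$

and (4.2) follows.

Fix $v\notin\partial g(0)$. By Rademacher's theorem, $w(v,\cdot)$ is differentiable at almost every $A$. Take such an $A$. Since $w=w(v,A)\ne0$, there is a linear map $h\mapsto E(h)$ into the symmetric matrices with $E(h)w=-h$. By (4.5) and (4.2),

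$$w(v,A+E(h))=w(v+h,A)+O(|h|^2).$$

Hence $H=\partial_vw$ exists. Another use of (4.5) gives joint differentiability and the formula for $\mathrm dw$.

The map $w(\cdot,A)$ is the gradient of a convex conjugate, so $H$ is symmetric. Finally, (4.4) implies $HAH\preceq H$. This puts the eigenvalues of $A^{1/2}HA^{1/2}$ in $[0,1]$. ∎

On the interior of $\partial g(0)$ we have $H=0$, and the boundary of this convex set is Lebesgue null. So $H$ exists almost surely at $(\tau\hat\mu,\hat\Sigma)$. We define

$$\mathrm{df}_i=(H\hat\Sigma)_{ii},\qquad\mathrm{df}=\sum_i\mathrm{df}_i\in[0,d].$$

If the variance in (4.1) is measured relative to a benchmark portfolio $h$, then $\mathrm{df}_i=\partial\hat w_i/\partial h_i$ at $h=0$. Thus $\mathrm{df}_i$ measures how freely position $i$ moves. Our estimator is

$$\hat C_i^*=\hat C_i+(k_\alpha\hat\sigma+\tau)\,\frac{\mathrm{df}_i}{n-\mathrm{df}} .$$

Let $\kappa$ be the condition number of the correlation matrix of $X$.

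**Theorem 4.2.** *Let $\gamma\in(0,1)$. There are $C$ and $n_0$, depending only on $\alpha$ and $\gamma$, such that the following holds. For $n\ge n_0$, $d\le\gamma n$, and all $\mu,\Sigma,\tau,g$ as above,*

$$\sum_{i=1}^d|\mathcal U_i(\hat C^*)|\le C\sqrt\kappa\,\Big(1+\frac\tau{\bar s}\Big)^2\,\frac{\bar s}n .\tag{4.6}$$

*For every fixed set $\mathcal I$ of constituents,*

$$\Big\|\sum_{i\in\mathcal I}\big(\hat C^*_i-a_i(\hat w)\big)\Big\|_2\le C\sqrt\kappa\,\frac{\bar s+\tau}{\sqrt n}.\tag{4.7}$$

*Without the fee,*

$$\sum_{i=1}^d\mathcal U_i(\hat C)\le-\mathbb E\Big[(k_\alpha\hat\sigma+\tau)\frac{\mathrm{df}}{n-\mathrm{df}}\Big]+C\,\frac{\bar s+\tau}n .\tag{4.8}$$

Inequality (4.7) says that $\hat C^*$ also tracks the true allocation of the portfolio actually held. Before proving the theorem we establish two approximate identities.

### 4.2. In-sample and out-of-sample contributions

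We use three facts about a standard normal vector $\xi$ of any dimension. Let $f$ be a function and $F,F'$ vector fields in the Gaussian Sobolev space $W^{1,r}$, $r\ge2$. Put $\delta(F)=\xi^\top F-\operatorname{div}F$. Then $\mathbb E\delta(F)=0$, and

$$\|f-\mathbb Ef\|_r\le C_r\|\nabla f\|_r,\tag{4.9}$$

$$\|\delta(F)\|_r\le C_r\big(\|F\|_r+\|\nabla F\|_r\big),\tag{4.10}$$

$$\mathbb E[\delta(F)\delta(F')]=\mathbb E[F^\top F']+\mathbb E\operatorname{tr}(\nabla F\,\nabla F').\tag{4.11}$$

Here $\nabla F$ is measured in the Hilbert–Schmidt norm, and $C_r$ depends only on $r$. See [Pis86, Theorem 2.2] and [Nua06, Sections 1.3 and 1.5].

Let $G$ be an $(n-1)\times d$ standard normal matrix, with $d\le\gamma n$, and let $A=G^\top G/n$. We write $W=O_*(\epsilon)$ if, for every $r\ge2$, we have $\|W\|_r\le C\epsilon$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $r$ and $\gamma$. Both $\|A\|$ and $\|A^{-1}\|$ are $O_*(1)$. The first bound is standard. The second follows from [HMT11, Proposition 10.4], which gives

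$$\mathbb P\Big(\|A^{-1}\|^{1/2}\ge\frac{eu}{1-\gamma}\Big)\le u^{-(n-1-d)},\qquad u\ge1,\quad n-1-d\ge4 .$$

Call $W$ *steady* if $W=O_*(1)$ and $W-\mathbb EW=O_*(n^{-1/2})$. Write $W\doteq W'$ if both variables are steady and $\mathbb E[W-W']=O_*(1/n)$. This implies $W-W'=O_*(n^{-1/2})$.

Sums and products of steady variables are steady. So is the reciprocal of a steady variable that is bounded below by a positive constant. The covariance of two steady variables is $O_*(1/n)$. Hence relations $\doteq$ can be added, and can be multiplied by steady variables.

For a matrix $D$ and $w=w(v,A)$, we put $\hat\sigma=\sqrt{w^\top Aw}$ and

$$s_D=\frac{w^\top Dw}{|w|},\qquad f_D=\frac{\operatorname{tr}(DHA)}{n-\operatorname{tr}(HA)},\qquad s_0=|w(v,I)| .$$

Using (4.2) in both directions, we get

$$\frac{s_0}{1+\|A-I\|}\le|w|\le\big(1+\|A^{-1}\|\,\|A-I\|\big)s_0 .\tag{4.12}$$

**Proposition 4.3.** *Uniformly in $g$, in $v\notin\partial g(0)$ and in deterministic $D$ with $\|D\|\le1$,*

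$$f_D\doteq\frac{\operatorname{tr}(DH)}n,\qquad\frac{s_D}{s_0}\doteq\frac1{s_0}\Big(\frac{w^\top ADw}{\hat\sigma}+\hat\sigma f_D\Big).\tag{4.13}$$

*Proof.* Put

$$x=\frac w{\hat\sigma},\qquad y=Ax,\qquad\psi=\frac{Gx}{\sqrt n},\qquad t=1-\frac{\operatorname{tr}(HA)}n,\qquad z=y-tx .$$

Then $|\psi|=1$, $x^\top y=1$, $G^\top\psi=\sqrt n\,y$ and $1-\gamma\le t\le1$. The variables $|x|$, $1/|x|$ and $|y|$ are $O_*(1)$. Below, $M$ is any deterministic matrix with $\|M\|\le1$.

*Step 1: gradients.* We have $\|\mathrm dA\|\le2\|A\|^{1/2}\|\mathrm dG\|/\sqrt n$. By (4.3),

$$\mathrm d\log\hat\sigma=\tfrac12x^\top\mathrm dA\,x-y^\top H\,\mathrm dA\,x,\qquad\mathrm dx=-H\,\mathrm dA\,x-x\,\mathrm d\log\hat\sigma.\tag{4.14}$$

So the Jacobians of $\log\hat\sigma$, $x$, $y$ and $\psi$, with respect to the entries of $G$, have operator norm $O_*(n^{-1/2})$. Their ranks are at most $n$, so their Hilbert–Schmidt norms are $O_*(1)$.

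These maps are locally Lipschitz off the set of rank-deficient $G$. That set is algebraic, of codimension $n-d\ge2$, so almost every line parallel to a coordinate axis avoids it. The maps therefore belong to $W^{1,r}$ for $n$ large. By (4.9) and (4.12), the variables

$$x^\top Mx,\quad x^\top My,\quad y^\top Mx,\quad y^\top My,\quad|x|,\quad1/|x|,\quad\hat\sigma/s_0$$

are steady.

*Step 2: the vector $z$ is almost a divergence.* Write $\partial_{jk}=\partial/\partial G_{jk}$, and let $e_j,e_k$ be standard basis vectors. Put $J=I-GHG^\top/n$ and $\Pi=I-\psi\psi^\top$. By (4.3), we have $0\preceq J\preceq I$ and $\operatorname{tr}J=nt-1$. Differentiating $\psi=Gw/|Gw|$ gives

$$\partial_{jk}\psi=\Pi\Big(\frac{x_k}{\sqrt n}\,Je_j-\frac{\psi_j}n\,GHe_k\Big).$$

Since $\psi^\top\Pi=0$, it follows that $\sum_j\partial_{jk}\psi_j=\operatorname{tr}(\Pi J)\,x_k/\sqrt n$. Moreover, $|\operatorname{tr}(\Pi J)-nt|\le2$. Hence the vector $\zeta$ with entries $\zeta_k=\delta(\psi e_k^\top)$ satisfies

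$$|\zeta/\sqrt n-z|=O_*(1/n).\tag{4.15}$$

By (4.11),

$$\mathbb E[\zeta_k\zeta_l]=\mathbf 1_{\{k=l\}}+\mathbb E\sum_{j,j'}\partial_{jk}\psi_{j'}\,\partial_{j'l}\psi_j .$$

The Cauchy–Schwarz inequality gives $|\mathbb E[\zeta^\top M\zeta]-\operatorname{tr}M|\le\|\nabla\psi\|_2^2$. Therefore

$$\mathbb E[z^\top Mz]=\operatorname{tr}M/n+O_*(1/n).\tag{4.16}$$

*Step 3: two integrations by parts.* Let $\partial_k$ be the derivative in the direction $\psi e_k^\top$. For $u=Mx$ or $u=My$,

$$\delta(\psi u^\top)=\zeta^\top u-\sum_k\partial_ku_k .$$

This variable has mean zero, and it is $O_*(1)$ by (4.10) and Step 1.

We have $\partial_kA=(e_ky^\top+ye_k^\top)/\sqrt n$. So (4.14) gives

$$\partial_kx=-\frac{H(e_k+x_ky)}{\sqrt n}-x\,\partial_k\log\hat\sigma,\qquad\partial_ky=\frac{e_k+x_ky}{\sqrt n}+A\,\partial_kx .$$

The directions $\psi e_k^\top$ are orthonormal, so the vector $(\partial_k\log\hat\sigma)_k$ has norm $O_*(n^{-1/2})$. In $\sum_k\partial_ku_k$, the terms that contain $x_k$ or $\partial_k\log\hat\sigma$ add up to scalar products of size $O_*(n^{-1/2})$. The other terms are traces. Dividing by $\sqrt n$ and using (4.15), we obtain

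$$z^\top Mx+\frac{\operatorname{tr}(MH)}n\doteq0,\tag{4.17}$$

$$z^\top My-\frac{\operatorname{tr}M}n+\frac{\operatorname{tr}(MAH)}n\doteq0.\tag{4.18}$$

*Step 4: conclusion.* For $M=I$, relation (4.18) reads $|y|^2+1-d/n-2t\doteq0$. So $t$ is steady. It follows that $z^\top Mx$, $z^\top My$, $z^\top Mz$, and all the normalized traces in (4.17) and (4.18), are steady. In particular, (4.16) becomes $z^\top Mz\doteq\operatorname{tr}M/n$.

Subtracting $t$ times (4.17) from (4.18) now gives

$$\operatorname{tr}(MAH)/n\doteq t\operatorname{tr}(MH)/n .$$

Take $M=D^\top$ and divide by $t$. Since $A$ and $H$ are symmetric, this proves the first relation in (4.13).

Relation (4.17) with $M=D$ then becomes

$$t\,x^\top Dx\doteq y^\top Dx+f_D.\tag{4.19}$$

For $D=I$ the right side equals $1/t$, so $(t|x|)^2\doteq1$. Dividing the difference by $1+t|x|$ gives $t|x|\doteq1$. Hence $t\,x^\top Dx\doteq x^\top Dx/|x|$. Substituting this in (4.19) and multiplying by $\hat\sigma/s_0$ proves the second relation. ∎

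### 4.3. Proof of Theorem 4.2

*Reduction to $\Sigma=I$.* Fix $c\in[-1,1]^d$ and put

$$D=\kappa^{-1/2}\,\Sigma^{1/2}\operatorname{diag}(c)\,\Sigma^{-1/2}.$$

The matrix $\operatorname{diag}(c)$ commutes with the diagonal matrix of standard deviations. It therefore increases the variance of any portfolio by a factor of at most $\kappa$, which means that $\|D\|\le1$.

Replace $X$ by $\Sigma^{-1/2}X$, each portfolio $u$ by $\Sigma^{1/2}u$, and $g$ by $g\circ\Sigma^{-1/2}$. We may then write $\hat\Sigma=A$ and $\hat\mu=\mu+\xi/\sqrt n$, where $\xi$ is standard normal and independent of $G$. The weighted P&L $\kappa^{-1/2}\sum_ic_i\hat w_iX_i$ becomes $X^\top D\hat w$. The weighted true allocation becomes $-\mu^\top D\hat w+k_\alpha s_D$. The weighted error $\kappa^{-1/2}\sum_ic_i(\hat C_i^*-a_i(\hat w))$ becomes

$$\Delta_D=k_\alpha\Big(\frac{\hat w^\top AD\hat w}{\hat\sigma}+\hat\sigma f_D-s_D\Big)+\tau\Big(f_D-\frac{\operatorname{tr}(DH)}n\Big)+\Big(\frac{\tau\operatorname{tr}(DH)}n-\frac{\xi^\top D\hat w}{\sqrt n}\Big).$$

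The same formula with $D=I$ gives the unweighted total error.

*Bias and fluctuations.* Put $\epsilon=(\bar s+\tau)/\sqrt n$. The variable $s_0=|w(\tau\hat\mu,I)|$ is a Lipschitz function of $\xi$ and is independent of $A$. By (4.12), $\bar s$ is finite and $\|s_0\|_2\le C\bar s$.

The first two terms of $\Delta_D$ vanish almost surely on $\{\tau\hat\mu\in\partial g(0)\}$. Off this event we apply Proposition 4.3 conditionally on $\xi$. Their conditional means are at most $C(s_0+\tau)/n$ in absolute value, and their conditional $L^2$ norms are at most $C(s_0+\tau)/\sqrt n$.

Since $\partial\hat w/\partial\xi=\tau H/\sqrt n$, the third term is $-\delta(D\hat w)/\sqrt n$, with $\delta$ taken in $\xi$. It has mean zero. By (4.11), its second moment is at most

$$\frac1n\,\mathbb E\Big[|\hat w|^2+\tau^2\frac dn\|A^{-1}\|^2\Big].$$

Altogether,

$$|\mathbb E\Delta_D|\le C(\bar s+\tau)/n,\qquad\|\Delta_D\|_2\le C\epsilon.\tag{4.20}$$

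Taking $c$ to be the indicator of $\mathcal I$ proves (4.7).

The map $u\mapsto u^\top Du/|u|$ is $3$-Lipschitz. By (4.2) and (4.12), the gradient of $s_D$ in $(G,\xi)$ has norm at most $(s_0+\tau)/\sqrt n$ times an $O_*(1)$ function of $G$. So (4.9) yields

$$\|s_D-\mathbb Es_D\|_2\le C\epsilon.\tag{4.21}$$

Write $s=s_I=|\hat w|$. Since $(\bar s-\mathbb Es)^2\le\operatorname{Var}s$, we also have $\|s-\bar s\|_2\le C\epsilon$.

*The worst-case scenario.* Let $Y$ be the portfolio secured by $\hat C^*$, and let $q$ be its $\alpha$-quantile. Given the sample, $Y$ is normal with standard deviation $s$ and mean $\ell=k_\alpha s+\Delta_I$. Put

$$\hat\alpha=\alpha\,\mathbb E[Z_Y\mid\mathbf X^n]\in[0,1].$$

Then $\mathbb E\hat\alpha=\alpha$, and $\hat\alpha=\Phi((q-\ell)/s)$ on $\{s>0\}$. Both partial derivatives of $(\ell,s)\mapsto\Phi((q-\ell)/s)$ are bounded by $1/s$. Hence

$$\Big|\hat\alpha-\Phi\Big(\frac{q-\mathbb E\ell}{\bar s}\Big)\Big|\le\frac2{\bar s}\big(|\ell-\mathbb E\ell|+|s-\bar s|\big)$$

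on $\{s\ge\bar s/2\}$. On the complement the right side is at least $1$, so the inequality holds there too. Therefore

$$\|\hat\alpha-\alpha\|_2\le C\epsilon/\bar s.\tag{4.22}$$

On $\{s>0\}$ we have $\alpha\,\mathbb E[Z_Y(X-\mu)\mid\mathbf X^n]=-\phi(\Phi^{-1}(\hat\alpha))\,\hat w/s$. With $h(u)=k_\alpha u-\phi(\Phi^{-1}(u))$, it follows that

$$\frac\alpha{\sqrt\kappa}\sum_ic_i\,\mathcal U_i(\hat C^*)=\mathbb E[\hat\alpha\Delta_D]+\mathbb E[h(\hat\alpha)s_D].\tag{4.23}$$

The function $h$ is bounded on $[0,1]$ and smooth near $\alpha$, and $h(\alpha)=0$. So $|h(u)-h'(\alpha)(u-\alpha)|\le C(u-\alpha)^2$ on $[0,1]$. Since $\mathbb E\hat\alpha=\alpha$, (4.22) gives

$$|\mathbb Eh(\hat\alpha)|\le C\epsilon^2/\bar s^2,\qquad\|h(\hat\alpha)\|_2\le C\epsilon/\bar s .$$

Write each term on the right of (4.23) as a product of means plus a covariance. By (4.20)–(4.22) and $|\mathbb Es_D|\le\bar s$, the right side is at most

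$$C\Big(\frac{\bar s+\tau}n+\frac{\epsilon^2}{\bar s}\Big)\le2C\,\frac{(\bar s+\tau)^2}{n\bar s}.$$

The choice $c_i=\operatorname{sign}\mathcal U_i(\hat C^*)$ proves (4.6).

*The plug-in estimator.* Apply (2.1) to the portfolio secured by $\hat C$. As the trial density, take the conditional worst-case density of $\hat w^\top X$ given the sample. This gives

$$\sum_i\mathcal U_i(\hat C)\le\mathbb E\sum_i\big(\hat C_i-a_i(\hat w)\big)=\mathbb E\Delta_I-\mathbb E\Big[(k_\alpha\hat\sigma+\tau)\frac{\mathrm{df}}{n-\mathrm{df}}\Big].\tag{4.24}$$

Now (4.8) follows from (4.20). ∎

The order $1/n$ in (4.6) cannot be improved for this estimator. If $g$ allows only one portfolio, then $\hat C^*=\hat C$. In that case (4.24) gives $\sum_i\mathcal U_i(\hat C^*)\le k_\alpha(\mathbb E\hat\sigma-\bar s)\le-k_\alpha\bar s/(2n)$. We do not know whether an exactly fair estimator exists for every portfolio of the form (4.1).

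## 5. Backtesting and examples

The numbers $\mathcal U_i$ are what the deviation from fairness backtest of [BCPS20] measures in the long run. Suppose that on each day $k=1,\dots,m$ the portfolio and its allocation are recomputed from the preceding $n$ days. Let $y_i^k$ be the realized secured constituents and let $Y^k=\sum_iy_i^k$. With $\hat q$ the empirical $\alpha$-quantile of $Y^1,\dots,Y^m$, the backtest statistic is

$$G_\alpha^i=-\frac{\sum_ky_i^k\,\mathbf 1_{\{Y^k\le\hat q\}}}{\sum_k\mathbf 1_{\{Y^k\le\hat q\}}}.$$

**Proposition 5.1.** *Suppose that the data are i.i.d. as in Section 3 or 4, that $\hat w\ne0$ a.s., and that the secured constituents are integrable. Then $G^i_\alpha\to-\mathcal U_i(\hat A)$ almost surely as $m\to\infty$.*

*Proof.* The sequence $(y^k)$ is stationary and ergodic. The variable $Y^1$ has a strictly positive density, so $\hat q$ converges almost surely to its $\alpha$-quantile $q$. Divide the numerator and the denominator by $m$. For any $\epsilon>0$, replacing $\hat q$ by $q$ changes each of them, in the limit, by at most $\mathbb E[(1+|y_i^1|)\mathbf 1_{\{|Y^1-q|\le\epsilon\}}]$. Let $\epsilon\to0$ and apply the ergodic theorem. ∎

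**Example 5.2 (Hedging).** One unit of instrument $1$ is hedged with the other $p=d-1$ instruments, so $\mathcal W=\{u_1=1\}$. Then $Q_{ii}=\hat Q_{ii}=\mathbf 1_{\{i=1\}}$ and $P_{ii}=\hat P_{ii}=\mathbf 1_{\{i\ne1\}}$. The fair estimator is

$$\hat B_1^*=-\hat\mu_1+(1-\pi)b\hat\sigma,\qquad\hat B^*_i=-\hat w_i\hat\mu_i+\frac{\pi b\hat\sigma}p,\quad i\ge2 .$$

Apart from its estimated mean, every hedge pays the same amount, whatever its size, volatility or usefulness.

Under normality, Theorem 3.5 shows that every scenario-weighted estimator undercharges every hedge, for every $\theta$. Consider in particular the covariance principle with the multiplier $b$ of (3.3). It has the same total as $\hat B^*$, so its aggregated backtest statistic tends to zero. By (3.4), however, its total unfairness $\sum_i|\mathcal U_i|$ equals $2\pi b\,\mathbb E[Z\hat\sigma]$. When $p/n\to\gamma$, it charges a limiting fraction $\gamma$ of the capital $b\hat\sigma$ to the wrong constituent.

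**Example 5.3 (Fully invested portfolios).** For $\mathcal W=\{\mathbf 1^\top u=1\}$ we have $\hat Q=\hat w\mathbf 1^\top$ and $\hat P=I-\hat Q$. Hence

$$\hat B^*_i=-\hat w_i\hat\mu_i+b\hat\sigma\Big((1-\pi)\hat w_i+\pi\,\frac{1-\hat w_i}{d-1}\Big).$$

**Example 5.4 (Long-only portfolios).** In (4.1), let $g$ be zero on the unit simplex and infinite elsewhere. Let $\mathcal J=\{i:\hat w_i>0\}$, and let $L_{\mathcal J}$ be the space of zero-sum vectors supported on $\mathcal J$.

A differentiable nonnegative function has zero derivative at its zeros, and $\mathbf 1^\top w\equiv1$. So the range of $H$ lies in $L_{\mathcal J}$. Differentiating the optimality condition gives $H\hat\Sigma u=u$ for $u\in L_{\mathcal J}$. Since $H$ is symmetric, $H\hat\Sigma$ is the $\hat\Sigma$-orthogonal projection onto $L_{\mathcal J}$. Therefore

$$\mathrm{df}_i=(1-\hat u_i)\,\mathbf 1_{\{i\in\mathcal J\}},\qquad\mathrm{df}=|\mathcal J|-1 .$$

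Here $\hat u$ is the fully invested sample minimum-variance portfolio of the instruments in $\mathcal J$, with short sales allowed. For $\tau=0$ it equals $\hat w$. Only the instruments that are held pay a fee.

**Example 5.5 (Markowitz portfolios).** For $g=0$ and $\tau>0$ we have $H=\hat\Sigma^{-1}$. Every instrument then pays the same fee:

$$\hat C^*_i=\hat C_i+\frac{k_\alpha\hat\sigma+\tau}{n-d}.$$

By rotation invariance and Jensen's inequality, $\mathbb E[A^{-2}]\succeq I$, and hence $\bar s^2\ge\tau^2d/n$. So, under the assumptions of Theorem 4.2, the total unfairness is at most $4C\sqrt\kappa\,\bar s/d$, for every $\mu$ and $\tau$.
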